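# Prior-free prediction in extended feature allocation models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended feature allocation models use the labels of observed features to predict unseen ones. We determine how much of this predictive information comes from the data and how much from the prior. We construct prediction intervals for the number of new features that have finite-sample coverage under every prior and are asymptotically the shortest possible under every stationary ergodic prior. When feature probabilities are independent of the labels, a single large survey gives a finite upper confidence bound for the total number of features if and only if the labels are not a Cox process, and we identify the sharp bound. With no assumption on the probabilities, the best bound on the number of discoveries in $m$ further observations is governed, for determinantal labels, by the spectrum of the kernel. Per unit volume it has order $(\log m)^{d/2}$ for Gaussian kernels and $m^{d/(d+2\nu)}$ for Whittle–Matérn kernels, against order $m$ for independent or Cox labels. Sharpness follows from a new decomposition of determinantal point processes. For hard-core labels we also find the exact finite-sample rate.

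## 1 Introduction

### 1.1 Background and motivation

In a feature allocation model, each observation displays a finite set of features, and each feature has its own probability of being displayed (Broderick et al., 2013; James, 2017). Given $n$ observations, one wants to know how many new features $m$ more observations will reveal, and how many features exist in total. These questions guide the design of sequencing studies and ecological surveys (Masoero et al., 2022; Ghilotti et al., 2026).

Classical methods use only the observed frequencies, and their limits are well understood. Frequencies give lower bounds for the total number of features (Harris, 1959; Chao, 1987). They do not identify that number (Link, 2003), and they give no useful upper confidence bound, because very rare features can never be excluded (Mao and Lindsay, 2007). For species, uniformly accurate extrapolation stops at $m$ of order $n\log n$ (Orlitsky et al., 2016). Beyond these limits, a Bayesian upper bound reflects the prior.

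Beraha et al. (2025) proposed a second source of information. In their *extended* feature allocation models, labels such as tree locations or variant embeddings are modeled jointly with the feature probabilities. They developed a Cox process prior for clustered labels and a determinantal prior for repulsive labels. With the latter they revisited the question of Ord (1978): how many trees are in a forest? Their predictions are computed under a specified prior. This leaves open whether labels can overcome the classical limits when the prior is not trusted.

### 1.2 Our contributions

We consider only procedures whose coverage holds under *every* prior, and we ask how short they can be under a given one. There are four main results.

First, we construct one prediction interval that is asymptotically optimal under all stationary ergodic priors simultaneously (Theorem 1).

Second, we answer Ord's question when detection probabilities are heterogeneous and independent of location, with no model for the forest (Theorem 2). A single survey bounds the number of trees from above exactly when the locations are not a Cox process. For hyperuniform forests, and for forests with bounded gaps, the bound is also a consistent estimator.

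Third, we allow the probabilities to depend arbitrarily on the labels and on each other. If the data are distributed as under a determinantal prior with eigenvalues $\lambda_j$, the largest possible expected number of discoveries is, up to a logarithmic factor,
$$D_m=\sum_j\min(1,m\lambda_j).$$
This holds on any label space, with constants that do not depend on the kernel (Theorem 4). For Gaussian and Whittle–Matérn kernels there is no logarithmic loss (Corollary 2). The main step shows that a determinantal process can hide a number of order $D_m$ of independent rare features (Theorem 3).

Fourth, we give a closed-form bound based on quadrat counts. For hard-core labels it has the right order until $m$ reaches the square root of the number of observed features, and no valid bound lasts longer (Theorem 5).

We use several earlier ideas. The construction in Theorem 1 follows the neighborhood method for one-sided inference of Donoho (1988). The description of Cox processes through thinning is due to Mecke (1968). Regularity has been used to estimate missing energy levels within random matrix models (Bohigas and Pato, 2004), where the law of the complete pattern is specified. The proof of Theorem 3 adapts the barrier method for restricted invertibility (Bourgain and Tzafriri, 1987; Spielman and Srivastava, 2012; Ravichandran, 2020). Its auxiliary points resemble the intermediate samples of Dereziński (2019).

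### 1.3 Outline of the paper

Section 2 defines the model and the coverage requirement. Section 3 gives the optimal interval. Section 4 treats the total number of features, Section 5 determinantal priors, and Section 6 finite samples. A discussion follows. All proofs are in the supplementary material.

## 2 Extended feature models and honest prediction

### 2.1 Background on point processes

We identify a simple point process $\xi$ with its set of points, and write $\xi(B)$ for the number of points in $B$. The thinning $T_p\xi$ retains each point independently with probability $p\in(0,1]$. For $0\le f\le1$ with bounded support, the map $u\mapsto\mathsf E\prod_{x\in\xi}\{1-uf(x)\}$ is analytic on $(0,1)$. Hence, for fixed $p$, the law of $T_p\xi$ determines the law of $\xi$.

A Cox process is a Poisson process with a random intensity measure. A point process is Cox if and only if, for every $p\in(0,1)$, it is distributed as the $p$-thinning of some point process (Mecke, 1968; Daley and Vere-Jones, 2008, Section 11.3).

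A determinantal point process $\mathrm{DPP}(C)$ has correlation functions $\det\{C(x_i,x_j)\}$ with respect to a diffuse reference measure. Here $C$ is a locally trace class Hermitian operator with $0\le C\le I$. The $p$-thinning of $\mathrm{DPP}(C)$ is $\mathrm{DPP}(pC)$. If $C$ is trace class, then
$$\mathsf E(1+z)^{|\xi|}=\det(I+zC).\tag{1}$$
If also $\|C\|<1$, the Janossy densities are proportional to $\det\{J(x_i,x_j)\}$, where $J=C(I-C)^{-1}$. A stationary kernel on $\mathbb R^d$ is the Fourier transform of an integrable spectral density $\hat C$ with values in $[0,1]$. In that case $\|C\|=\|\hat C\|_\infty$ and the process is ergodic. See Soshnikov (2000) and Lavancier et al. (2015).

### 2.2 Model definition

Let $\mathbb X$ be a Polish space of labels. A *population* is a collection $\sum_j\delta_{(x_j,s_j)}$ of distinct labels $x_j$ and probabilities $s_j\in(0,1]$ with $\sum_js_j<\infty$. A *prior* is a random population $\Psi$. Given $\Psi$, the observation $Z_i$ contains $x_j$ with probability $s_j$, independently over $i$ and $j$. This is the model of Beraha et al. (2025).

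We fix $n\ge1$ and observe $\boldsymbol Z=(Z_1,\dots,Z_n)$. Let $K_n$ be the number of distinct features observed, and let $K_m^{(n)}=K_{n+m}-K_n$. Given the population,
$$\mathsf E K_m^{(n)}=\sum_j\phi_m(s_j),\qquad \phi_m(s)=(1-s)^n\{1-(1-s)^m\}.$$
Two priors are *equivalent* if they give $\boldsymbol Z$ the same law.

Fix $\alpha\in(0,1)$. An interval computed from $\boldsymbol Z$ is *honest* if it contains $K_m^{(n)}$ with probability at least $1-\alpha$ under every prior. This is the same as requiring coverage for every fixed population. An upper bound $U$ is honest if $[0,U]$ is.

Limits of populations can contain *dust*, that is, features that occur only once (Campbell et al., 2018). Dust is described by a diffuse measure $\Lambda$: an independent Poisson process with intensity $\Lambda$ is added to each $Z_i$. Honest intervals remain honest when dust is present (Lemma S1). We therefore allow it in all priors.

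A prior is *independently marked* if it has no dust and its probabilities are i.i.d. from a law $H$, independently of the label process $\xi$. We call $H$ *rich* if its support contains more than $n$ points. Every beta distribution is rich.

## 3 The optimal prediction interval

Let $\Psi$ be a stationary prior on $\mathbb R^d$, meaning that its law is invariant under translations of the labels and $\mathsf EZ_1([0,1]^d)<\infty$. We observe the features with labels in $W=[0,L)^d$. All counts refer to $W$, and $L\to\infty$. Honesty is still required over all priors on $W$, stationary or not.

Let $\theta_m(\Psi)=L^{-d}\mathsf EK_m^{(n)}$, which does not depend on $L$. Define
$$\underline\theta_m=\inf\theta_m(\Psi'),\qquad\overline\theta_m=\sup\theta_m(\Psi'),$$
where $\Psi'$ ranges over the stationary priors equivalent to $\Psi$.

**Theorem 1.** *Fix $m\ge1$.*

*(i) There are honest intervals $[\underline U_L,\overline U_L]$ such that, under every stationary ergodic prior,*
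$$L^{-d}\underline U_L\to\underline\theta_m,\qquad L^{-d}\overline U_L\to\overline\theta_m\qquad\text{in probability.}$$

*(ii) Under every stationary ergodic prior, any honest upper bounds $U_L$ satisfy*
$$\liminf_{L\to\infty}\mathsf P\{U_L\ge(\overline\theta_m-\varepsilon)L^d\}\ge1-\alpha\qquad\text{for all }\varepsilon>0.$$
*The corresponding statement holds for lower bounds and $\underline\theta_m$.*

The interval is the range of predictions over all populations that reproduce the local statistics of the sample. Its coverage uses only the independence of the Bernoulli draws, so no mixing condition on the labels is needed.

By Theorem 1, $\overline\theta_m$ is the best upper bound that the data can support. We always have $\overline\theta_m\le m\,\mathsf EZ_1([0,1]^d)$. The next two sections show when the labels improve on this linear growth.

## 4 The total number of features and Cox process priors

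Consider independently marked priors, and let $N=\xi(W)$ be the total number of features. A bound $U$ is *honest for $N$* if $\mathsf P(N\le U)\ge1-\alpha$ for every finite set of labels and every $H$. Some restriction on the probabilities is necessary here. Otherwise, arbitrarily many almost invisible features could be added to any population.

For a label process $\xi$, define
$$t^*(\xi)=\sup\{t\ge1:\ \xi\overset{\rm d}=T_{1/t}\,\xi'\text{ for some point process }\xi'\}.$$

**Theorem 2.** *There are bounds $\overline N_L$, honest for $N$ and depending only on the set of observed labels, with the following properties. Let $\xi$ be stationary and ergodic with finite positive intensity, and let $H$ and $n\ge1$ be arbitrary.*

*(i) $\overline N_L/N\to t^*(\xi)$ in probability.*

*(ii) Any bounds $U_L$ that are honest for $N$, and may use all of $\boldsymbol Z$, satisfy $\liminf\mathsf P(U_L\ge tN)\ge1-\alpha$ for every $t<t^*(\xi)$.*

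*(iii) $t^*(\xi)=\infty$ if and only if $\xi$ is a Cox process. In that case, any such bounds satisfy $\liminf\mathsf P(U_L=\infty)\ge1-\alpha$.*

Thus the classical impossibility of upper bounds is a property of Cox labels. For every other label process a finite bound exists. Its asymptotic value is reached with one survey, and the frequencies from any fixed number of further surveys do not improve it.

**Corollary 1.** *In the setting of Theorem 2:*

*(i) If $\mathsf P\{\xi(B)=0\}=0$ for some bounded $B$, or if $\operatorname{Var}\xi(W)=o(L^d)$, then $\overline N_L/N\to1$.*

*(ii) If $\xi\sim\mathrm{DPP}(C)$, then $\overline N_L/N\to1/\|C\|$.*

The planar Gaussian kernel $C(x,y)=\rho\exp(-|x-y|^2/a^2)$ has $\|C\|=\pi\rho a^2$. The simulations of Beraha et al. (2025) use $\rho=100$ and $a=0.0535$. For these values, the honest bound asymptotically exceeds the number of trees by about 11%, without assuming that the forest is determinantal.

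Cox labels also leave the linear growth of $\overline\theta_m$ in place.

**Proposition 1.** *Consider an independently marked prior with rich $H$ and stationary Cox labels of intensity $\rho$. Then $c\rho m\le\overline\theta_m\le\rho m$ for all $m$, where $c=c(n,H)>0$.*

## 5 Feature discovery under repulsive labels

We return to honesty over all priors. Competing explanations of the data may now attach tiny probabilities to carefully placed labels.

### 5.1 A general upper bound

**Proposition 2.** *For every prior on $\mathbb X$, every $m\ge1$ and every $z>0$,*
$$\mathsf EK_m^{(n)}\le\mathsf EK_m\le\frac{\log\mathsf E(1+z)^{Z_1(\mathbb X)}}{\log(1+z/m)}.$$

If the numerator is $O(z^b)$, then $\mathsf EK_m=O(m^b)$. The law of a single observation therefore limits the power-law exponent of the whole model. Repulsion makes large counts unlikely, which lowers this limit.

### 5.2 Independent features hidden in a determinantal process

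To show that the bound is sharp, we must find many independent rare features inside a process whose points all repel each other.

**Theorem 3.** *Let $\xi\sim\mathrm{DPP}(C)$ on $\mathbb X$, where $C$ is trace class with eigenvalues $\lambda_j$ and $\|C\|<1$. For every $\sigma\in(0,1/2]$ there are disjoint random finite sets $A$ and $B$ such that*
$$\xi\overset{\rm d}=B\cup T_\sigma A,\qquad \mathsf E|A|\ge\frac1{512}\sum_j\min\Big(1,\frac{\lambda_j}\sigma\Big)-9\operatorname{tr}C-1.$$
*Here, given $(A,B)$, the points of $A$ are retained independently with probability $\sigma$.*

The usual spectral description of a determinantal process selects *eigenfunctions* independently. The points then depend jointly on all the selected eigenfunctions. A feature allocation needs more, since the labels must be fixed before the independent draws are made. Theorem 3 provides such labels, and the equality in distribution is exact.

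### 5.3 The growth of the optimal bound

**Theorem 4.** *Let $\Psi$ be an independently marked prior with rich $H$ and labels as in Theorem 3. There is $c=c(n,H)>0$ such that, for all $m\ge1$,*
$$cD_m-1\ \le\ \sup_{\Psi'}\mathsf E_{\Psi'}K_m^{(n)}\ \le\ \inf_{z>0}\frac{\log\det(I+zC)}{\log(1+z/m)}\ \le\ 2D_m\log(e+m).$$
*The supremum is over all priors equivalent to $\Psi$, and $D_m=\sum_j\min(1,m\lambda_j)$.*

Since $c$ depends on neither the kernel nor the label space, the result passes to growing windows.

**Corollary 2.** *Consider an independently marked prior with rich $H$ and stationary $\mathrm{DPP}(C)$ labels, where $0<\|C\|<1$. Then*
$$c\int\min\{1,m\hat C(w)\}\,\mathrm dw\ \le\ \overline\theta_m\ \le\ \inf_{z>0}\frac{\int\log\{1+z\hat C(w)\}\,\mathrm dw}{\log(1+z/m)}.\tag{2}$$
*In particular, $\overline\theta_m$ has the following exact orders as $m\to\infty$.*

| Kernel | Spectral density | Order of $\overline\theta_m$ |
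|---|---|---|
| Whittle–Matérn | $\propto(1+4\pi^2a^2\lvert w\rvert^2)^{-\nu-d/2}$ | $m^{d/(d+2\nu)}$ |
| Gaussian | $\propto\exp(-\pi^2a^2\lvert w\rvert^2)$ | $(\log m)^{d/2}$ |
| Band-limited | bounded support | $1$ |

The interval of Theorem 1 attains all these orders without knowing the kernel, or that the labels are determinantal. By Proposition 1, Poisson labels with the same intensity and the same $H$ give order $m$. The two priors have the same expected frequency counts, so the improvement comes from the labels.

## 6 An explicit bound and its prediction horizon

Fix a partition of $\mathbb X$ into $q$ cells and an integer $k\ge2$. Let $N_i$ be the number of distinct observed features in cell $i$, and put
$$Y=\sum_{i=1}^q\lfloor N_i/k\rfloor,\qquad u=\frac{2\{Y+\log(1/\alpha)\}}q.$$

**Proposition 3.** *The following upper bound, read as $\infty$ when $u\ge1$, is honest:*
$$U=2qk\Big\{1+\frac{n+m}n\log\frac1{1-u^{1/k}}\Big\}.\tag{3}$$

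This is a birthday argument. If many features were waiting to be found, some cells would already contain $k$ observed ones.

The *hard-core process* on $W$ is a Poisson process of intensity $\beta>0$, conditioned on all distances between points exceeding $\delta>0$.

**Theorem 5.** *Consider an independently marked prior with rich $H$ and hard-core labels, and let $\varepsilon>0$. There are $c_1,c_2>0$ such that, for all large $L$ and all $m\ge1$:*

*(i) With $k=2$ and a partition into $q\asymp L^d$ cells of diameter at most $\delta$, the bound (3) is at most $c_1(L^d+mL^{d/2})$.*

*(ii) Every honest upper bound is at least $c_2(L^d+mL^{d/2})$ with probability at least $1-\alpha-\varepsilon$.*

Under this prior, both $K_n$ and $K_m^{(n)}$ have order $L^d$. An honest bound can therefore stay within a constant factor of the truth exactly when $m=O(K_n^{1/2})$.

## 7 Discussion

Labels carry information about unseen features that does not depend on trusting a prior. In this respect the two families of Beraha et al. (2025) behave very differently. With Cox labels, a finite bound on the number of features must come from the prior. With determinantal labels, the data limit the growth of future discoveries. If detection is independent of location, they also limit the total number of features.

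Our results rely on exactly observed labels and conditionally independent detections. The optimal procedures of Theorems 1 and 2 require an optimization over populations, and we give neither an efficient algorithm nor a rate of convergence for them. The bound (3) is easy to compute but has conservative constants. It remains to find the finite-sample horizon for determinantal labels, and to describe how labels and frequencies combine when $n$ grows with the window.

---

# Supplementary material

## Organization of the supplementary material

Section S1 contains two auxiliary lemmas. Sections S2 and S3 prove the results of Sections 3 and 4. Section S4 proves the decomposition in Theorem 3. Sections S5 and S6 prove the remaining results.

## S1 Auxiliary results

**Lemma S1.** *An interval that is honest over priors without dust is honest over all priors.*

*Proof.* Fix a population with finite dust $\Lambda$. Replace the dust by a Poisson process of labels with intensity $\Lambda/s$, each having probability $s$. For each nonzero pattern $a\in\{0,1\}^{n+m}$, the new labels displaying that pattern form a Poisson process with intensity $s^{|a|-1}(1-s)^{n+m-|a|}\Lambda$. These processes are independent. As $s\to0$, the law of $(Z_1,\dots,Z_{n+m})$ therefore converges in total variation to its law with dust. ∎

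From now on, giving a label probability $0$ means deleting it.

**Lemma S2.** *If $H$ is rich, there is $\gamma=\gamma(n,H)>0$ with the following property. Whenever $0<s\le\sigma\le1/4$, some probability measure $G\ge\gamma\delta_s$ on $[0,1]$ has the same first $n$ moments as $\sigma H+(1-\sigma)\delta_0$.*

*Proof.* The functions $u,\dots,u^n$ are linearly independent in $L^2(H)$. Choose polynomials $g_1,\dots,g_n$ with $\int u^kg_l\,\mathrm dH=\mathbb 1\{k=l\}$ for $1\le k,l\le n$. Choose $0<\gamma\le1/2$ with $\gamma\sum_l\sup_{[0,1]}|g_l|\le1$. The measure
$$\gamma\delta_s+\Big(\sigma-\gamma\sum_ls^lg_l\Big)H$$
has the required moments. Its second term is nonnegative, and its total mass is at most $\gamma+2\sigma\le1$. Place the remaining mass at $0$. ∎

The law of the occurrence pattern of a label in $\boldsymbol Z$ depends only on the first $n$ moments of its probability. So retaining a label with probability $\sigma$ and marking it with $H$ is equivalent to marking it with $G$. We will also use
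$$\phi_m\{1/(4m)\}\ge(3/4)^n(1-e^{-1/4}).\tag{S1}$$

## S2 Proof of Theorem 1

### S2.1 Construction and coverage

Encode a population with dust by the measure
$$\omega=\sum_js_j\delta_{(x_j,s_j)}+\Lambda\otimes\delta_0$$
on $\mathbb R^d\times[0,1]$, and let $|\omega|$ be its mass. Put $h(s)=\phi_m(s)/s$ and $h(0)=m$. Then $h$ is continuous and $0\le h\le m$. For a population in $W$,
$$\mathsf E_\omega Z_1(W)=|\omega|,\qquad\mathsf E_\omega K_m^{(n)}=\omega(h).$$
Both counts have variance at most their mean.

Let $\boldsymbol f=(f_1,\dots,f_n)$ consist of nonnegative continuous functions with compact support, and write $\boldsymbol Z(\boldsymbol f)=\sum_i\sum_{x\in Z_i}f_i(x)$. Then
$$\mathsf E_\omega e^{-\boldsymbol Z(\boldsymbol f)}=e^{-\omega(g)},\qquad g(x,s)=-\frac1s\sum_i\log\{1-s(1-e^{-f_i(x)})\}.\tag{S2}$$
The function $g$ extends continuously to $s=0$ and has compact support.

Fix a countable family $\boldsymbol f_1,\boldsymbol f_2,\dots$ whose Laplace functionals determine the law of $\boldsymbol Z$. From the data in $W$, compute
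$$F_\ell=L^{-d}\int_We^{-\boldsymbol Z\{\boldsymbol f_\ell(\cdot-x)\}}\,\mathrm dx.$$
Given $\omega$, the integrands lie in $[0,1]$ and are independent at sufficiently distant $x$. Hence $\operatorname{Var}_\omega F_\ell\le v_\ell L^{-d}$, for constants $v_\ell\ge1$ that do not depend on $\omega$ or $L$. It follows that
$$\Delta(\boldsymbol Z,\omega)=\sum_\ell2^{-\ell}v_\ell^{-1/2}|F_\ell-\mathsf E_\omega F_\ell|$$
satisfies $\mathsf E_\omega\Delta\le L^{-d/2}$.

Let $\kappa=3L^{1/4}/\alpha$, with $L\ge1$. Call a population $\omega$ in $W$ *compatible* with the data if
$$\Delta(\boldsymbol Z,\omega)<\kappa L^{-d/2},\qquad\big|Z_1(W)-|\omega|\big|<\kappa(1+|\omega|)^{1/2}.$$
Taking the supremum and infimum over compatible populations, define
$$\overline U_L=\sup\{\omega(h)+\kappa(m|\omega|)^{1/2}\},\qquad\underline U_L=\inf\{\omega(h)-\kappa(m|\omega|)^{1/2}\}.$$
If no population is compatible, report $[0,\infty]$. Because the compatibility inequalities are strict, the supremum and infimum are semicontinuous functions of $((F_\ell),Z_1(W))$, and hence measurable.

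Three applications of Markov's inequality show that, with probability at least $1-3/\kappa=1-\alpha L^{-1/4}$, the true population is compatible and the interval covers. The interval is therefore honest, and its coverage tends to one uniformly.

### S2.2 Limits of compatible populations

Fix a stationary ergodic prior $\Psi$. Put $\tau_\ell=\mathsf Ee^{-\boldsymbol Z(\boldsymbol f_\ell)}$ and $\rho_1=\mathsf EZ_1([0,1]^d)$. The conditional variance bounds and the mean ergodic theorem give
$$F_\ell\to\tau_\ell,\qquad L^{-d}Z_1(W)\to\rho_1\qquad\text{in probability.}\tag{S3}$$
Boundary effects in $F_\ell$ are $O(1/L)$. Since the limits are constant for a determining family, the law of $\boldsymbol Z$ on $\mathbb R^d$ is ergodic.

**Lemma S3.** *Let $\omega_L$ be possibly random populations in $W$, under which $\mathsf EF_\ell\to\tau_\ell$ for all $\ell$ and $L^{-d}\mathsf E|\omega_L|\to\rho_1$. Let $\tilde\omega_L$ be $\omega_L$ translated by $-V$, where $V$ is independent and uniform on $W$. Every subsequence has a further subsequence along which $\tilde\omega_L$ converges in law to a stationary prior $\omega$ equivalent to $\Psi$, and $L^{-d}\mathsf E\omega_L(h)\to\theta_m(\omega)$.*

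*Proof.* For nonnegative functions $\chi$ on $\mathbb R^d$ and $b$ on $[0,1]$,
$$\mathsf E\tilde\omega_L(\chi\otimes b)\le L^{-d}\,\mathsf E\omega_L(b)\int\chi.\tag{S4}$$
The sequence is therefore tight in the vague topology (Kallenberg, 2017, Chapter 4). Any limit $\omega$ is stationary, because the total variation distance between $V$ and $V+x$ tends to zero for each $x$.

On $\{s>0\}$, the measure $s^{-1}\omega$ is integer valued, since this property is vaguely closed. So $\omega$ describes features and dust, possibly with repeated labels or atomic dust. By (S2) and the hypothesis, it generates data with the same law as $\boldsymbol Z$. A repeated label, or an atom of dust, would give $Z_1$ a multiple point with positive probability. Hence neither occurs, and $\omega$ is a prior equivalent to $\Psi$.

Take $\chi$ continuous and compactly supported with $\int\chi=1$. Apply (S4) and Fatou's lemma with $b=h$ and with $b=m-h$. This gives
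$$\theta_m(\omega)\le\liminf L^{-d}\mathsf E\omega_L(h),\qquad m\rho_1-\theta_m(\omega)\le m\rho_1-\limsup L^{-d}\mathsf E\omega_L(h),$$
which proves the last assertion. ∎

Choose $\varepsilon_L\to0$ so slowly that, with probability tending to one, the errors in (S3) are at most $\varepsilon_L$ for all $\ell\le1/\varepsilon_L$. Call such data *typical*. Since $\kappa=o(L^{d/2})$, every sequence of populations compatible with typical data satisfies the hypotheses of Lemma S3. Therefore
$$L^{-d}\overline U_L\le\overline\theta_m+o_{\mathsf P}(1),\qquad L^{-d}\underline U_L\ge\underline\theta_m-o_{\mathsf P}(1).\tag{S5}$$

### S2.3 Optimality

Let $\Psi'$ be stationary and equivalent to $\Psi$. Under $\Psi'$, the ratio $L^{-d}K_m^{(n)}$ converges in probability to a translation invariant function $\Theta$ of $\Psi'$, with mean $\theta_m(\Psi')$.

Condition $\Psi'$ on the event $\{\Theta\ge\theta_m(\Psi')\}$, which has positive probability. The resulting law of the data is stationary and absolutely continuous with respect to the ergodic law of $\boldsymbol Z$. The two laws are therefore equal. Honesty under the conditioned prior gives
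$$\liminf\mathsf P\{U_L\ge(\theta_m(\Psi')-\varepsilon)L^d\}\ge1-\alpha.$$
Taking $\theta_m(\Psi')$ close to $\overline\theta_m$ proves (ii). Lower bounds are treated in the same way.

The coverage of our interval tends to one, so (ii) applies to it with arbitrarily small $\alpha$. Together with (S5), this proves (i). ∎

## S3 Proofs of Section 4

*Proof of Theorem 2.* The observed labels form a thinning $\eta=T_p\xi$, where $p=\int\{1-(1-s)^n\}\,H(\mathrm ds)>0$. Regard $\eta$ as a sample of size one, and use the compatibility conditions of Section S2.1 with $n=1$. Let $\overline N_L$ be the supremum of the number of labels over compatible populations that have no dust and a constant probability. Set $\overline N_L=\infty$ if there are none. The true labels with constant probability $p$ are compatible with probability at least $1-\alpha L^{-1/4}$. So $\overline N_L$ is honest for $N$.

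Let $\rho$ be the intensity of $\xi$, so that $N/L^d\to\rho$. Suppose that $t^*(\xi)<\infty$. Consider populations compatible with typical data, with constant probabilities $p_L$. Along a subsequence, $p_L\to p'$ and Lemma S3 applies, with a limit supported on $\{s=p'\}$.

If $p'=0$, then $\eta$ is a Cox process with some random intensity $\Lambda$. By injectivity of thinning, $\xi$ is Cox with intensity $\Lambda/p$, which contradicts $t^*(\xi)<\infty$. So $p'>0$, and $T_p\xi\overset{\rm d}=T_{p'}\xi'$ for some $\xi'$. If $p'<p$, injectivity gives $\xi\overset{\rm d}=T_{p'/p}\xi'$. Thus $p/p'\le t^*(\xi)$ in all cases. The number of labels in these populations is asymptotic to $p\rho L^d/p'$. Hence
$$\overline N_L/N\le t^*(\xi)+o_{\mathsf P}(1).$$

For the converse, let $\xi\overset{\rm d}=T_{1/t}\xi'$. The process $\xi'$ is simple because $\xi$ is. Mark it with the law $t^{-1}H+(1-t^{-1})\delta_s$. As $s\to0$, the law of the data in $W$ converges in total variation to the original one. Honesty therefore gives, for every $y$,
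$$\mathsf P(U_L\ge y)\ge1-\alpha-\mathsf P\{\xi'(W)<y\}.\tag{S6}$$
Under the thinning coupling, $\mathsf E\{\xi'(W)/t-\xi(W)\}^2\le\rho L^d$. So $\xi'(W)/L^d\to t\rho$ in probability, and (ii) follows. Applying (ii) to $\overline N_L$, whose coverage tends to one, completes the proof of (i).

The first assertion of (iii) is Mecke's theorem. If $\xi$ is Cox with random intensity $\Gamma$, take $\xi'$ to be Cox with intensity $t\Gamma$. Let $t\to\infty$ and then $y\to\infty$ in (S6). This gives
$$\mathsf P(U_L=\infty)\ge1-\alpha-\mathsf P\{\Gamma(W)=0\}.$$
The last probability is at most $\mathsf P\{\xi(W)=0\}$, which tends to zero. ∎

*Proof of Corollary 1.* Suppose that $\xi\overset{\rm d}=T_{1/t}\xi'$ with $t>1$. Then $\xi$ misses each bounded set with positive probability. Conditioning on $\xi'$ also gives $\operatorname{Var}\xi(W)\ge(1-1/t)\rho L^d$. This proves (i).

For (ii), the process $\mathrm{DPP}(tC)$ exists when $t\le1/\|C\|$, so $t^*\ge1/\|C\|$. Suppose that some $t>1/\|C\|$ were possible. For large $L$, the restriction $C_W$ of $C$ to $W$ has an eigenvalue $\lambda>1/t$. By (1),
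$$\mathsf E(1-u/t)^{\xi'(W)}=\det(I-uC_W)$$
for $0<u<1$, and hence for $0<u<t$ by analyticity. At $u=1/\lambda$ the left side is positive and the right side is zero, a contradiction. ∎

*Proof of Proposition 1.* Let $\sigma=s=1/(4m)$. A Cox process with intensity $\Gamma$ is the $\sigma$-thinning of one with intensity $\Gamma/\sigma$. Marking the latter with the law $G$ of Lemma S2 gives an equivalent stationary prior, with $\theta_m\ge\gamma\phi_m(\sigma)\rho/\sigma$. The lower bound follows from (S1). The upper bound follows from $\phi_m(s)\le ms$. ∎

## S4 Proof of Theorem 3

For a positive semidefinite matrix $M$ indexed by a finite set of sites, let $\mathcal E(M)$ be the law that gives each subset $X$ probability proportional to $\det M_X$. The proof has three steps. A matrix that is bounded below yields independent features. A matrix with few small eigenvalues can be made bounded below by revealing well-chosen sites. Auxiliary points then reduce the continuous process to such a matrix.

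Throughout, $0<\sigma\le1/2$ and $\sigma'=\sigma/(1-\sigma)\le2\sigma$.

**Lemma S4.** *Let $M\ge\sigma'I$ be indexed by $S$, and let $B\sim\mathcal E\{(1-\sigma)(M-\sigma'I)\}$. Then $B\cup T_\sigma(S\setminus B)\sim\mathcal E(M)$.*

*Proof.* The probability of obtaining $X$ is proportional to
$$\sum_{B\subset X}(1-\sigma)^{|B|}\det(M-\sigma'I)_B\;\sigma^{|X|-|B|}(1-\sigma)^{|S|-|X|}.$$
This equals $(1-\sigma)^{|S|}\sum_{B\subset X}(\sigma')^{|X|-|B|}\det(M-\sigma'I)_B$. The last sum is the expansion of $\det M_X$ along the diagonal. ∎

**Lemma S5.** *Let $M_0$ be a positive semidefinite matrix on $v$ sites, with $r$ eigenvalues below $64\sigma$. There are disjoint random sets $A$ and $B$ such that $B\cup T_\sigma A\sim\mathcal E(M_0)$ and*
$$|A|\ge v/2-1-8r-|B|.$$

*Proof.* If $v=0$ or $r>v/16$, take $A=\emptyset$ and $B\sim\mathcal E(M_0)$. Otherwise, draw $X\sim\mathcal E(M_0)$ and reveal its sites one at a time, choosing each site from the previous answers.

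At every stage, the conditional law on the unrevealed sites is $\mathcal E(M)$ for some $M$. If site $i$ is absent, row and column $i$ are deleted. If it is present, then $M_{ii}>0$, and $M$ is replaced by its Schur complement at $i$.

Write $\bar M=M/(64\sigma)$. We maintain a barrier $b$ such that
$$\bar M-bI\text{ is positive definite},\qquad\operatorname{tr}(\bar M-bI)^{-1}\le2v.\tag{S7}$$
Initially $b=-1/16$, and the trace is at most $16r+v\le2v$.

*Choice of the site.* Put $\epsilon=1/(4v)$ and $Q=\bar M-(b+\epsilon)I$. By (S7), every eigenvalue of $\bar M-bI$ is at least $2\epsilon$. So $Q$ is positive definite, and
$$\operatorname{tr}Q^{-1}\le4v=1/\epsilon,\qquad\operatorname{tr}Q^{-1}\le\operatorname{tr}(\bar M-bI)^{-1}+\epsilon\operatorname{tr}Q^{-2}.\tag{S8}$$
Reveal a site $i$ that maximizes $(Q^{-2})_{ii}/(Q^{-1})_{ii}$. This maximum is at least
$$\operatorname{tr}Q^{-2}/\operatorname{tr}Q^{-1}\ge\epsilon\operatorname{tr}Q^{-2}.$$

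*If $i$ is absent*, the block inversion formula shows that deleting row and column $i$ of $Q$ leaves a matrix whose inverse has trace
$$\operatorname{tr}Q^{-1}-\frac{(Q^{-2})_{ii}}{(Q^{-1})_{ii}}.$$
By (S8), this is at most $2v$. So (S7) holds for the new matrix with barrier $b+\epsilon$.

*If $i$ is present*, the Schur complement padded with a zero row and column is positive semidefinite and differs from $M$ by rank one. By interlacing, the $j$th smallest eigenvalue of the Schur complement is at least the $j$th smallest eigenvalue of $M$. So (S7) holds for the new matrix with the same barrier.

Stop after $\lceil v/2\rceil$ absences, or when no sites remain. Let $S$ be the set of unrevealed sites. If $S\ne\emptyset$, then $b\ge-1/16+1/8=1/16$. Hence $M\ge4\sigma I\ge\sigma'I$.

Given the revealed answers, generate the configuration on $S$ as in Lemma S4, and call the set drawn there $B'$. Let $B$ consist of $B'$ and the sites revealed to be present, and let $A=S\setminus B'$. Then $B\cup T_\sigma A\sim\mathcal E(M_0)$. Every site outside $A\cup B$ was revealed to be absent, so $|A|\ge v-\lceil v/2\rceil-|B|$. ∎

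*Proof of Theorem 3.* Let $P$ be the operator with the eigenfunctions of $C$ and eigenvalues $\min(1,\lambda_j/\sigma)$. Put $D=\operatorname{tr}P$. Then
$$J\ge C\ge\sigma P,\qquad\operatorname{tr}P^2\le D.$$
Define all kernels by their eigenfunction expansions. The operator inequalities then hold for the corresponding finite matrices on the set where $0<C(x,x)<\infty$. This set contains $\xi$ almost surely, and $0<P(x,x)<\infty$ on it.

Let $\zeta$ be an independent Poisson process with intensity function $g(x)=P(x,x)/128$, and put $\Sigma=\xi\cup\zeta$. The union is disjoint because the reference measure is diffuse. The joint Janossy density of $(\xi,\zeta)$ at $(X,\Sigma\setminus X)$ is proportional to $\det J_X\prod_{y\in\Sigma\setminus X}g(y)$. Therefore, given $\Sigma$,
$$\xi\sim\mathcal E(M_0),\qquad M_0=\Big\{\frac{J(x,y)}{\sqrt{g(x)g(y)}}\Big\}_{x,y\in\Sigma}.$$

Let $R(x,y)=P(x,y)/\sqrt{P(x,x)P(y,y)}$. Then $M_0\ge128\sigma R_\Sigma$. The matrix $R_\zeta$ has unit diagonal, and each of its eigenvalues below $1/2$ contributes at least $1/4$ to $\operatorname{tr}(R_\zeta-I)^2$. By interlacing, the number $r$ of eigenvalues of $M_0$ below $64\sigma$ satisfies
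$$r\le|\xi|+4\sum_{x,y\in\zeta,\ x\ne y}|R(x,y)|^2.$$
The Mecke formula gives $\mathsf Er\le\operatorname{tr}C+4D/128^2$. Also $\mathsf E|\Sigma|\ge D/128$.

Apply Lemma S5 given $\Sigma$, breaking ties by a fixed Borel ordering of $\mathbb X$. Then $B\cup T_\sigma A\overset{\rm d}=\xi$. In particular $\mathsf E|B|\le\operatorname{tr}C$, and
$$\mathsf E|A|\ge\frac D{256}-1-\frac{32D}{128^2}-9\operatorname{tr}C=\frac D{512}-9\operatorname{tr}C-1.\qquad∎$$

## S5 Remaining proofs of Section 5

*Proof of Proposition 2.* Given the population,
$$\log\mathsf E\{(1+z)^{Z_1(\mathbb X)}\mid\Psi\}=\sum_j\log(1+zs_j)+z\Lambda(\mathbb X).$$
Concavity for $s\le1/m$ and monotonicity for $s\ge1/m$ give
$$\log(1+zs)\ge\min(1,ms)\log(1+z/m).$$
Moreover, $z\ge m\log(1+z/m)$ and $\phi_m(s)\le1-(1-s)^m\le\min(1,ms)$. So the first display is at least $\log(1+z/m)\,\mathsf E(K_m\mid\Psi)$. Take expectations and apply Jensen's inequality. ∎

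*Proof of Theorem 4.* Under every equivalent prior, $Z_1\sim\mathrm{DPP}(\bar sC)$, where $\bar s=\int s\,\mathrm dH\le1$. The middle inequality follows from Proposition 2 and (1). For the last inequality, take $z=m$ and use
$$\log(1+m\lambda)\le\min(1,m\lambda)\log(e+m),\qquad0\le\lambda\le1.$$

For the lower bound, apply Theorem 3 and Lemma S2 with $\sigma=s=1/(4m)$. Mark the points of $B$ with $H$ and the points of $A$ with $G$. This prior is equivalent to $\Psi$. By (S1), there is $c_0=c_0(n,H)\in(0,1]$ such that, under it,
$$\mathsf EK_m^{(n)}\ge c_0\,\mathsf E|A|\ge c_0(D_m/512-9\operatorname{tr}C-1).$$
If $9\operatorname{tr}C\le D_m/1024$, this is at least $c_0D_m/1024-1$. Otherwise $\Psi$ itself suffices. Indeed, under $\Psi$,
$$\mathsf EK_m^{(n)}\ge\operatorname{tr}C\int s(1-s)^n\,\mathrm dH,$$
and the integral is positive because $H$ is rich. ∎

*Proof of Corollary 2.* We use the first Szegő limit theorem in the following form. If $f(0)=0$ and $f(x)/x$ extends continuously to $[0,1]$, then
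$$L^{-d}\operatorname{tr}f(C_W)\to\int f\{\hat C(w)\}\,\mathrm dw.\tag{S9}$$
To check it, note that $\operatorname{tr}(\mathbb 1_WC^k\mathbb 1_W)=L^d\int\hat C^k$. Inserting $\mathbb 1_W$ between the factors changes the trace by at most
$$(k-1)\|\mathbb 1_WC\mathbb 1_{W^c}\|_{\rm HS}\,\|C\mathbb 1_W\|_{\rm HS}=o(L^d),$$
since $C(0,\cdot)$ is square integrable. Uniform polynomial approximation of $f(x)/x$ then gives (S9).

For the upper bound in (2), restrict any equivalent stationary prior to $W$. Apply Theorem 4 to $C_W$ with fixed $z$, and use (S9).

For the lower bound, take the priors on $W$ constructed in the proof of Theorem 4. They reproduce the law of the data in $W$ exactly, so they satisfy the hypotheses of Lemma S3. That lemma and (S9), with $f(x)=\min(1,mx)$, give the lower bound.

It remains to evaluate (2).

- For Whittle–Matérn kernels, take $z=m$ and substitute $w=m^{1/(d+2\nu)}w'$. Both integrals have order $m^{d/(d+2\nu)}$.
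- For Gaussian kernels, the lower integral has order $(\log m)^{d/2}$. With $z=m^2$, the upper integral has order $(\log m)^{1+d/2}$ and the denominator has order $\log m$.
- For band-limited kernels, letting $z\to\infty$ bounds $\overline\theta_m$ by the volume of the support of $\hat C$. The lower integral is at least $\int\hat C>0$. ∎

## S6 Proofs of Section 6

*Proof of Proposition 3.* By Lemma S1, we may fix a population without dust. Condition on the number of occurrences of each feature in all $n+m$ observations. This fixes the set of $K_{n+m}$ features that occur at all. Each of them appears among the first $n$ observations independently, with probability at least $p_0=n/(n+m)$.

Let $b=\lfloor K_{n+m}/(2qk)\rfloor$. If $b=0$, then $K_{n+m}\le U$. Otherwise, split the features in each cell into as many disjoint groups of size $kb$ as possible. This gives at least $K_{n+m}/(kb)-q\ge q$ groups. Keep $q$ of them, and divide each into $k$ blocks of size $b$.

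Call a group successful if each of its blocks contains an observed feature. The number $Y'$ of successful groups satisfies $Y'\le Y$. It is a sum of independent indicators, with mean $\mu\ge q(1-e^{-p_0b})^k$. Since $\mathsf Ee^{-Y'}\le e^{-\mu/2}$, Markov's inequality gives
$$\mu\le2\{Y+\log(1/\alpha)\}$$
with probability at least $1-\alpha$. On this event, $(1-e^{-p_0b})^k\le u$. Solving for $b$ gives
$$K_m^{(n)}\le K_{n+m}<2qk(b+1)\le U.\qquad∎$$

*Proof of Theorem 5.* In (i), each cell contains at most one label. So $Y=0$ and $u\asymp L^{-d}$, and the claim follows from (3).

For (ii), place order $L^d$ small cubes of a fixed volume $v$ in $W$. Choose them with diameter less than $\delta$, with disjoint $\delta$-neighborhoods, and with
$$\sigma=\frac{\beta v}{1+\beta v}\le\frac14.$$
Call a cube *free* if no label outside it lies within distance $\delta$ of it. The hard-core process is stochastically dominated by a Poisson process of intensity $\beta$ (Georgii and Küneth, 1997). Hence there are order $L^d$ free cubes with probability tending to one.

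Given the labels outside the cubes, the configurations in different cubes are independent. A free cube contains one uniform label with probability $\sigma$, and is empty otherwise. In particular, $K_m^{(n)}\ge K_1^{(n)}\ge cL^d$ with probability tending to one, for some $c>0$. Honesty under the true prior proves (ii) when $m\le L^{d/2}$.

For larger $m$, put $s=\varepsilon_1L^{-d/2}$, with $\varepsilon_1>0$ chosen below. Give each free cube one uniform label, marked with the law $G$ of Lemma S2. This prior is equivalent to the true one. Since $G\ge\gamma\delta_s$, we may generate it by selecting each free cube independently with probability $\gamma$, and using the mark $s$ in the selected cubes.

In each selected cube, now replace the feature by uniform dust of mass $s$. Before and after the replacement, the cube shows no feature with probability at least $(1-s)^n$. For each $i\le n$, it shows exactly one uniform label, in $Z_i$ alone, with probability at least $s(1-s)^n$. The two laws of the data in the cube therefore have total variation distance at most
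$$1-(1-s)^n(1+ns)\le n^2s^2.$$
There are $O(L^d)$ cubes. For small $\varepsilon_1$, the law of $\boldsymbol Z$ thus changes by at most $\varepsilon/2$.

Under the new prior, the dust has mass at least $c'L^{d/2}$ with probability tending to one, for some $c'>0$. The number of discoveries due to dust is Poisson, with mean $m$ times this mass. So $K_m^{(n)}\ge c'mL^{d/2}/2$ with probability tending to one, uniformly in $m$. Honesty under the new prior, together with the total variation bound, proves (ii) for $m>L^{d/2}$. ∎
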